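# The Direction of the Leave-one-out Perturbation and the Bias of Cross Validation for Non-differentiable Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension $p$ is proportional to the sample size $n$, deleting one observation moves a regularized estimate by a vector whose length is of order one. We ask where this vector points. For every convex penalty with a ridge component and every convex constraint, we show that it obeys the same bounds as an independent isotropic Gaussian vector of unit length. It changes each 1-Lipschitz function of the estimate by $O(n^{-1/2})$, and up to a constant it is no larger than the Gaussian vector in any norm. The features may be Gaussian or have any smooth, strongly log-concave density. It follows that leave-one-out cross validation has bias $O(1/n)$ and that $K$-fold cross validation has mean squared error $O(1/n+1/K^2)$. These rates were known, up to logarithmic factors, for twice differentiable penalties with a stable Hessian. The condition on the features cannot be weakened to sub-Gaussianity: for Rademacher features we construct a convex penalty whose bias is at least of order $(n\log n)^{-1/2}$.

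## 1 Introduction

### 1.1 Main goal

The usual argument for leave-one-out cross validation (LO) is that it is nearly unbiased, because a fit to $n-1$ observations should predict as well as a fit to $n$. In high dimensions the two fits stay a constant distance apart, so the strength of this argument depends on the direction of their difference.

For general non-differentiable penalties and constraints, existing stability bounds control only the length of the difference. Could the kinks of a penalty steer it into a preferred direction, such as a single coordinate or the gradient of the risk? We show that no convex penalty can do so when the features have a smooth, strongly log-concave density. For discrete features, some convex penalties can.

### 1.2 Problem statement and related work

Let $(y_i,x_i)\in\mathbb R\times\mathbb R^p$, $i\le n$, be i.i.d., and suppose that the law of $y_i$ given $x_i$ depends only on $x_i^\top\beta^*$. We study
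$$\hat\beta=\arg\min_{\beta\in\Theta}\ \sum_{j=1}^n\ell(y_j,x_j^\top\beta)+\lambda r(\beta).$$
We write $\hat\beta_{/i}$ or $\hat\beta_{/I}$ for the fit without observation $i$ or without the set $I$. For an error function $\phi$ and a new observation $(y_0,x_0)$, put
$$\mathrm{Err}(\beta)=\mathbb E\,\phi(y_0,x_0^\top\beta),\qquad \mathrm{OO}=\mathrm{Err}(\hat\beta),\qquad \mathrm{LO}=\frac1n\sum_i\phi(y_i,x_i^\top\hat\beta_{/i}).$$
The $K$-fold estimate $\mathrm{CV}_K$ uses $K\ge2$ fixed folds of equal size. It replaces $\hat\beta_{/i}$ by $\hat\beta_{/I(i)}$, where $I(i)$ is the fold containing $i$.

Rahnama Rad, Zhou and Maleki (2020) bounded $\mathbb E(\mathrm{LO}-\mathrm{OO})^2$ for smooth penalties. Zou, Auddy, Rahnama Rad and Maleki (2024) proved the bound $C/n$ for non-differentiable penalties and convex constraints. They write $\mathrm{LO}-\mathrm{OO}=V_1+V_2$, where $V_1$ is centered and
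$$V_2=\frac1n\sum_i\big[\mathrm{Err}(\hat\beta_{/i})-\mathrm{Err}(\hat\beta)\big]$$
carries the bias. They bound $V_2$ by multiplying $\|\hat\beta-\hat\beta_{/i}\|=O(1)$ by the slope $O(p^{-1/2})$ of $\mathrm{Err}$. This gives a bias of $O(n^{-1/2})$, the same order as their bound on the whole error.

The closest result on the bias is due to Zou, Rahnama Rad and Maleki (2026). Up to logarithmic factors, they show that $\mathrm{CV}_K-\mathrm{OO}$ has mean $O(1/K)$ and variance $O(1/n)$. Their theorem needs no feature density, but it has two restrictions:

1. The penalty is twice differentiable and there is no constraint.
2. The Hessian of the objective, applied to the Newton direction, changes by at most $n^{-1/2}\mathrm{polylog}(n)$ when an observation is deleted.

Descriptions of the influence of one observation in smooth problems also appear in El Karoui (2018) and Cui (2026).

We remove both restrictions and the logarithms for a class of features that contains the Gaussian model of Zou et al. (2024). We also treat all Lipschitz functions and all norms, with the risk as a special case. Our method builds on a conditioning argument that Bellec (2025, 2026) used to compare LO with its single-fit approximations under Gaussian features. Section 3.1 explains the connection.

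### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|Y\|_{L^m}=(\mathbb E|Y|^m)^{1/m}$, and $\mathcal W_1,\mathcal W_2$ for the Wasserstein distances. The matrix $X$ has rows $x_j^\top$, the vectors $e_j$ are the standard basis of $\mathbb R^n$, and $\zeta\sim\mathcal N(0,I_p)$. Dots denote derivatives of $\ell(y,z)$ and $\phi(y,z)$ in $z$. We abbreviate $\ell_j(\beta)=\ell(y_j,x_j^\top\beta)$, and likewise $\dot\ell_j$ and $\phi_j$.

Constants $c,C>0$ may change from line to line. They depend only on $\lambda$, the constants in the assumptions, and the moment order $m$. In particular they do not depend on $n$, $p$, $\beta^*$, $\Theta$ or the function $r_0$ below.

### 1.4 Organization of the paper

Section 2 gives the assumptions and three theorems. Section 3 describes the method and derives the first theorem from four lemmas. Section 4 concludes. The appendices contain all remaining proofs.

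## 2 Main results

### 2.1 Assumptions

- **A1.** $\Theta$ is closed and convex, and $0\in\Theta$.
- **A2.** $\gamma^{-1}\le n/p\le\gamma$.
- **A3.** $x_i$ has mean zero and density $e^{-U}$, where $U\in C^2(\mathbb R^p)$ and $(p/C_X)I\preceq\nabla^2U\preceq(p/c_X)I$.
- **A4.** $r(\beta)=(1-\eta)r_0(\beta)+\eta\|\beta\|^2$, where $\eta\in(0,1)$ and $r_0:\mathbb R^p\to[0,\infty)$ is convex with $r_0(0)=0$. We put $\mu=2\lambda\eta>0$.
- **A5.** $\ell(y,\cdot)$ is convex, and $\ell(y,\cdot)$ and $\phi(y,\cdot)$ are $C^1$. The functions $|\dot\ell|,|\phi|,|\dot\phi|$ are at most $C_0(1+|y|^s+|z|^s)$. Moreover $\mathbb E|y_i|^m\le C_Y(m)$ for all $m$.
- **A6.** $\dot\ell(y,\cdot)$ is locally Lipschitz, with $\ddot\ell\le C_0(1+|y|^s+|z|^s)$ almost everywhere. Moreover $\mathbb E\,\dot\ell(y_i,0)^2\ge c_0>0$.

### 2.2 Discussion of assumptions

Assumptions A1–A5 follow Zou et al. (2024), with the normalization at the origin made explicit. A3 includes their case $x_i\sim\mathcal N(0,\Sigma)$ with $(c_X/p)I\preceq\Sigma\preceq(C_X/p)I$. It also allows non-Gaussian features with dependent coordinates.

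A4 covers the LASSO, the group and generalized LASSO, and the nuclear norm, and it does not require $r_0$ to be Lipschitz. The dependence of $y_i$ on $x_i^\top\beta^*$ may be discontinuous and unrelated to the loss.

A6 is the additional assumption, and it does not involve the penalty. Appendix B verifies it for linear, logistic and Poisson regression.

### 2.3 Main theorems

**Theorem 2.1.** *Assume A1–A6, and let $m\ge1$ and $i\le n$.*

*(a) For every 1-Lipschitz $g:\mathbb R^p\to\mathbb R$,*
$$\|g(\hat\beta)-g(\hat\beta_{/i})\|_{L^m}\le \frac C{\sqrt n}.$$

*(b) For every seminorm $N$ on $\mathbb R^p$,*
$$\|N(\hat\beta-\hat\beta_{/i})\|_{L^m}\le \frac{C\,\mathbb EN(\zeta)}{\sqrt n}.$$

**Remark 2.1.** For the Euclidean norm, part (b) is the known $O(1)$ bound. Part (a) improves what that bound gives for $g$ by a factor $\sqrt n$. For the maximum norm, (b) gives $O(\sqrt{\log p/n})$, even if the penalty couples all coordinates. If $\beta$ is a $p_1\times p_2$ matrix, the change in operator norm is $O(\sqrt{(p_1+p_2)/n})$.

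**Remark 2.2.** By (a) and the Efron–Stein inequality, $\operatorname{var}g(\hat\beta)\le C$ for every 1-Lipschitz $g$. By Kantorovich duality, the laws of $\hat\beta$ and $\hat\beta_{/i}$ are within $Cn^{-1/2}$ in $\mathcal W_1$. The two fits can thus be coupled much more closely than they are by sharing their data.

**Theorem 2.2.** *Assume A1–A6.*

*(a) For every $m\ge 1$, $\|\mathrm{Err}(\hat\beta)-\mathrm{Err}(\hat\beta_{/i})\|_{L^m}\le C/n$. Hence*
$$\mathbb EV_2^2\le \frac C{n^2},\qquad |\mathbb E\,\mathrm{LO}-\mathbb E\,\mathrm{OO}|\le \frac Cn .$$

*(b) For every $K\ge 2$ dividing $n$, we have $|\mathbb E\,\mathrm{CV}_K-\mathbb E\,\mathrm{OO}|\le C/K$ and $\operatorname{var}\mathrm{CV}_K+\operatorname{var}\mathrm{OO}\le C/n$. Hence*
$$\mathbb E(\mathrm{CV}_K-\mathrm{OO})^2\le C\Big(\frac1n+\frac1{K^2}\Big).$$

About $\sqrt n$ folds therefore give the same $O(1/n)$ guarantee as LO, uniformly over $r_0$ and $\Theta$.

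**Remark 2.3.** The bias rate is attained by ridge regression. Let $x_i\sim\mathcal N(0,I/p)$, $\|\beta^*\|^2=p$ and $y_i\mid x_i\sim\mathcal N(x_i^\top\beta^*,1)$. Take $2\ell=\phi=(y-z)^2$ and $\lambda r=\|\beta\|^2/2$. With $B=(X^\top X+I)^{-1}$, rotation invariance gives $\mathbb E\,\mathrm{OO}=1+\mathbb E\operatorname{tr}B/p$. By the Sherman–Morrison formula,
$$\mathbb E\,\mathrm{LO}-\mathbb E\,\mathrm{OO}=\frac1p\,\mathbb E\,\frac{x_1^\top B_{/1}^2x_1}{1+x_1^\top B_{/1}x_1}\ge\frac cn .$$
Since Theorem 2.2(a) is deduced from Theorem 2.1(a), the latter rate is sharp as well.

The last theorem shows that A3 cannot be replaced by sub-Gaussianity.

**Theorem 2.3.** *Fix $\lambda$ and $\eta$, and let $n=p$ be odd and large. Let the entries of $X$ be independent and uniform on $\{\pm p^{-1/2}\}$. Let $y_i=2\,\mathrm{sign}(x_i^\top\beta^*)$ with $\beta^*=(1,\dots,1)^\top$. Take the Huber loss with threshold one, $\phi=(y-z)^2$ and $\Theta=\mathbb R^p$. Then there is a separable $C^\infty$ penalty satisfying A4 for which*
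$$\mathbb E\,\mathrm{OO}-\mathbb E\,\mathrm{LO}\ge \frac c{\sqrt{n\log n}} .$$

**Remark 2.4.** This example satisfies every assumption except A3. For sub-Gaussian features, the bound $\mathbb EV_2^2\le C/n$ obtained from the length of $\hat\beta-\hat\beta_{/i}$ is therefore sharp up to a logarithm.

## 3 Proofs

### 3.1 Main challenges and techniques

When the Hessian is stable, $\hat\beta-\hat\beta_{/i}$ is close to a multiple of $H^{-1}x_i$ with $H$ independent of $x_i$, and the bounds follow from independence. For a general penalty, the Hessian can change completely between the two fits. Smoothing the penalty does not cure this, because its higher derivatives diverge in the limit. Instead, we vary $x_i$ along a path on which the fit, and hence the Hessian of the penalty, stays exactly constant.

By symmetry take $i=1$. We may assume that $n$ and $p$ are large, since Lemma 6 covers bounded $n$.

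**1. Smoothing and tilting.** As in Zou et al. (2024), we first pass to a smooth problem.

**Lemma 1.** *It suffices to prove Theorem 2.1 when $\Theta=\mathbb R^p$, the functions $g$ and $\ell(y,\cdot)$ are $C^\infty$, and $\lambda r$ is replaced by a $C^\infty$ function $R$ with $\nabla^2R\succeq\mu I$ and $\nabla R(0)=0$.*

In this setting, replace the first loss by a linear function with deterministic slope $t$:
$$\beta=\beta_t=\arg\min_{\beta'}\ t\,x_1^\top\beta'+\sum_{j\ge2}\ell_j(\beta')+R(\beta').$$
Define
$$\psi=\big(t,\dot\ell_2(\beta),\dots,\dot\ell_n(\beta)\big)^\top,\qquad D=\operatorname{diag}\big(0,\ddot\ell_2(\beta),\dots,\ddot\ell_n(\beta)\big),$$
$$H=X^\top DX+\nabla^2R(\beta),\qquad M=H^{-1}\preceq I/\mu .$$
The fit is the unique solution of
$$X^\top\psi+\nabla R(\beta)=0. \tag{1}$$
It is smooth in $(X,t)$ by the implicit function theorem. With $\tau=\dot\ell_1(\hat\beta)$, equation (1) gives
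$$\beta_0=\hat\beta_{/1},\qquad\beta_\tau=\hat\beta,\qquad \frac{d\beta_t}{dt}=-Mx_1. \tag{2}$$

Now fix $t\ne0$. We write $Y\prec \epsilon_n$ if for every $m$ there is a constant $C$ such that $\|Y\|_{L^m}\le C(1+|t|)^C\epsilon_n$. Such bounds can be added and multiplied.

**2. Moving a row without moving the fit.** Let $\theta$ be a unit vector whose span contains $\beta^*$. Put $b=(I-\theta\theta^\top)\beta$, and let $P$ be the orthogonal projection onto $E=\{\theta,\beta\}^\perp$. Define
$$\bar\psi=\psi-te_1,\qquad a=e_1-\frac{t\,\bar\psi}{\|\bar\psi\|^2},\qquad\delta=(a^\top Da)^{1/2},$$
$$\Omega=\{\|\bar\psi\|^2>c_*n,\ \ b\ne0,\ \ \delta<1\}.$$

**Lemma 2.** *All moments of $\tau$ are bounded. We have $\|\beta\|\prec\sqrt n$, and $\psi_j\prec1$ and $D_{jj}\prec1$ uniformly in $j$. For a suitable constant $c_*>0$,*
$$1_{\Omega^c}+1_\Omega\|a-e_1\|+1_\Omega\,\delta\prec n^{-1/2}.$$

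For $X\in\Omega$ and $x\in x_1+E$, set
$$X^x=X+a(x-x_1)^\top .$$
This matrix has first row $x$, and the other rows absorb the change. Since $a^\top\psi=0$ and $x-x_1\in E$,
$$X^x\theta=X\theta,\qquad X^x\beta=X\beta,\qquad (X^x)^\top\psi=X^\top\psi .$$
Keep the responses fixed. By (1), the designs $X^x$ and $X$ then have the same $\beta$, $\psi$, $D$, $a$, $P$ and $\nabla^2R(\beta)$. In particular $X^x\in\Omega$.

Let $\nu_X$ be the probability measure on $x_1+E$ with density proportional to
$$\exp\Big(-\sum_{j=1}^nU\big(x_j+a_j(x-x_1)\big)\Big).$$
Because $a_1=1$, its potential is $(p/C_X)$-strongly convex. The next lemma lets us redraw the first row from $\nu_X$.

**Lemma 3.** *(a) On $\Omega$, $\|M(X^x)-M(X)\|\le C\delta\|x-x_1\|$.*

*(b) For every measurable function $Y\ge0$ of the data and every $m\ge1$,*
$$\mathbb E\big[1_\Omega Y^m\big]\le C\,\mathbb E\Big[1_\Omega\Big(\int Y(X^x)^{2m}\,\nu_X(dx)\Big)^{1/2}\Big].$$

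**Lemma 4.** *The mean $\bar x$ of $\nu_X$ satisfies $1_\Omega\|\bar x\|\prec n^{-1/2}$.*

Lemma 3 rests on the fact that designs sharing a fit form an affine space, on which the conditional law is the original one weighted by $\det H$. For Gaussian designs this is the conditioning argument of Bellec (2025; see also 2026, Section 4). We prove the version needed here directly. The new steps are to apply it along the path (2), to transfer a change of one row to all the others, and to locate the mean of the redrawn row without Gaussianity.

### 3.2 Proof of Theorem 2.1

Let $N_\beta$ be a family of seminorms, continuous in $\beta$, with $\mathbb EN_\beta(\zeta)\le1$ for each fixed $\beta$. We claim that
$$Y:=N_\beta(Mx_1)\prec n^{-1/2}. \tag{3}$$

We use two properties of such seminorms. A seminorm is a supremum of absolute values of linear forms, so $N_\beta(v)\le\sqrt{\pi/2}\,\|v\|$. Also $\mathbb EN_\beta(B\zeta)\le\|B\|$ for every $p\times p$ matrix $B$. This follows from Jensen's inequality, since $\|B\|\zeta$ has the law of $B\zeta$ plus an independent centered Gaussian vector.

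Fix $X\in\Omega$. By Lemma 3(a),
$$Y(X^x)\le N_\beta\big(M(x-\bar x)\big)+C\|\bar x\|+C\delta\,\|x-x_1\|\,\|x\|,$$
where $\beta$ and $M=M(X)$ do not depend on $x$.

Under $\nu_X$, the first term has mean at most $\sqrt{C_X/p}\;\mathbb EN_\beta(MP\zeta)\le Cp^{-1/2}$ by Lemma 5(c). It is $C$-Lipschitz in $x$, so Lemma 5(a) gives the same bound for its $L^{2m}(\nu_X)$ norm. Lemma 5(a) also bounds the $L^{4m}(\nu_X)$ norm of $\|x\|$ by $C+\|\bar x\|$. Therefore
$$\Big(\int Y(X^x)^{2m}\nu_X(dx)\Big)^{\frac1{2m}}\le C\Big(p^{-1/2}+\|\bar x\|+\delta\,(1+\|x_1\|+\|\bar x\|)^2\Big).$$
By Lemmas 2 and 4, the right side is $\prec n^{-1/2}$ on $\Omega$. Lemma 3(b) then gives $1_\Omega Y\prec n^{-1/2}$. Finally, $1_{\Omega^c}Y\le C1_{\Omega^c}\|x_1\|\prec n^{-1/2}$. This proves (3).

For part (a) of the theorem, take $N_\beta(v)=|\nabla g(\beta)^\top v|$. For part (b) with $N\neq0$, rescale so that $\mathbb EN(\zeta)=1$ and take $N_\beta=N$. In both cases, (2) bounds the quantity of interest by $\int1\{|t|\le|\tau|\}\,Y_t\,dt$, where $Y_t$ is the variable in (3). By the Minkowski and Cauchy–Schwarz inequalities, its $L^m$ norm is at most
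$$\frac C{\sqrt n}\int_{\mathbb R}\mathbb P(|\tau|\ge|t|)^{\frac1{2m}}(1+|t|)^C\,dt .$$
The integral is bounded because all moments of $\tau$ are bounded. ∎

## 4 Conclusion

Regularity of the feature density can take the place of regularity of the penalty. Under A3, the leave-one-out perturbation obeys Gaussian bounds for every convex penalty and constraint in our class, and LO has bias $O(1/n)$. For Rademacher features the bias can be nearly of order $n^{-1/2}$.

The proof uses the ridge component and the bound on $\ddot\ell$, so it does not cover the pure LASSO or the hinge and quantile losses. The counterexample uses a penalty tuned to the lattice of the features. We have not determined what happens for standard penalties with discrete features.

## Appendix A: Technical Lemmas

**Lemma 5.** *Let $\nu$ be a probability measure on an affine subspace of $\mathbb R^p$, with density $e^{-U_0}$ and $\nabla^2U_0\succeq\alpha I$ for some $\alpha>0$. Let $\bar x$ be its mean, and let $P_0$ project onto the parallel linear subspace.*

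*(a) If $F$ is 1-Lipschitz, then $\mathbb E_\nu e^{v(F-\mathbb E_\nu F)}\le e^{v^2/(2\alpha)}$ for all real $v$. Hence $\|F-\mathbb E_\nu F\|_{L^m(\nu)}\le C\alpha^{-1/2}$ and $\mathbb E_\nu\|x-\bar x\|^2\le p/\alpha$.*

*(b) If a probability measure $\nu'$ has a positive $C^1$ density with respect to $\nu$, then*
$$\mathcal W_2(\nu',\nu)\le\alpha^{-1}\big\|\nabla\log(d\nu'/d\nu)\big\|_{L^2(\nu')}.$$

*(c) If $F$ is convex, then $\mathbb E_\nu F(x-\bar x)\le\mathbb EF(\alpha^{-1/2}P_0\zeta)$.*

*Proof.* Parts (a) and (b) follow from the logarithmic Sobolev and Talagrand inequalities; see Bakry, Gentil and Ledoux (2014, Chapters 5 and 9). Part (c) is the main theorem of Hargé (2004). ∎

Let $G$ be the matrix with rows $\nabla U(x_j)^\top/p$. These rows are centered, and each is a $(1/c_X)$-Lipschitz function of $x_j$. By Lemma 5(a), unit linear forms of the rows of $X$ and $G$ are sub-Gaussian with variance proxy $C/p$. The usual net argument (Vershynin, 2018, Section 4.4) gives
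$$\|X\|+\|G\|\prec1,\qquad \mathbb P(\|X\|>C)\le2e^{-n}. \tag{4}$$

The next lemma is the classical stability bound; compare Bousquet and Elisseeff (2002) and Zou et al. (2024).

**Lemma 6.** *Let $h$ be closed, proper and $\mu$-strongly convex, and let $L$ be convex and $C^1$. Let $\beta'$ minimize $h$, and let $\beta''$ minimize $h(\beta)+L(x^\top\beta)$. Then*
$$|L'(x^\top\beta'')|\le|L'(x^\top\beta')|,\qquad\|\beta''-\beta'\|\le|L'(x^\top\beta')|\,\|x\|/\mu .$$

*Proof.* Put $v=L'(x^\top\beta'')$. Since $-vx\in\partial h(\beta'')$ and $0\in\partial h(\beta')$,
$$\mu\|\beta''-\beta'\|^2\le-v\,x^\top(\beta''-\beta').$$
Thus $v\,x^\top(\beta''-\beta')\le0$, and monotonicity of $L'$ gives the first claim. The second follows from the display by Cauchy–Schwarz. ∎

**Lemma 7.** *Let $x$ satisfy A3, and let $\theta,f$ be fixed orthonormal vectors. For $u$ in their span, let $\nu^0_u$ be the law of $x$ given that its projection onto the span equals $u$. Put $\Gamma(u)=\mathbb E_{\nu_u^0}[f^\top\nabla U]/p$. Then*
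$$\|\mathbb E_{\nu_u^0}x\|\le C(\|u\|+p^{-1/2}),\qquad \|u\|\le C\big(|\theta^\top u|+|\Gamma(u)|+p^{-1/2}\big).$$

*Proof.* Translate $\nu^0_{u'}$ by $u-u'$. Its log-density with respect to $\nu^0_u$ then has gradient of norm at most $(p/c_X)\|u-u'\|$. Lemma 5(b) gives $\mathcal W_2(\nu^0_u,\nu^0_{u'})\le C\|u-u'\|$.

Now average over $u'$ distributed as the projection of $x$, for which $\mathbb E\|u'\|\le Cp^{-1/2}$. For every 1-Lipschitz $F$ with $\mathbb EF(x)=0$, we obtain
$$|\mathbb E_{\nu_u^0}F|\le C(\|u\|+p^{-1/2}).$$
Linear $F$ give the first claim. The choice $F=c_Xf^\top\nabla U/p$ gives $|\Gamma(u)|\le C(\|u\|+p^{-1/2})$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). Apply this to $e^{-U(x)+p\|u\|^2/(2C_X)}$, where $u$ is the projection of $x$. It shows that the negative log-density of the projection is $(p/C_X)$-strongly convex. Its derivative along $f$ is $p\Gamma$. Hence
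$$|f^\top u|\le C_X\,|\Gamma(u)-\Gamma(\theta\theta^\top u)|.$$
The second claim follows from the bound on $\Gamma$ at $\theta\theta^\top u$. ∎

## Appendix B: Discussion of Assumption A6

**Linear regression.** Here $\ddot\ell=1$ and $\dot\ell(y,0)=-y$, so A6 asks only that $\mathbb Ey^2\ge c_0$.

**Logistic regression.** Here $\ddot\ell\le1/4$ and $|\dot\ell(y,0)|=1/2$.

**Poisson regression.** With link $k(z)=\log(1+e^z)$, the loss is $k(z)-y\log k(z)$ up to a function of $y$. Since $0\le k'\le k$ and $0\le k''\le1/4$, we have $\ddot\ell\le1/4+y$. Also $|\dot\ell(y,0)|=|1-y/\log2|/2\ge1/5$ for every integer $y\ge0$.

## Appendix C: Detailed Proofs

### C.1 Proof of Lemma 1

Let $R_0$ equal $\lambda(1-\eta)r_0$ on $\Theta$ and $+\infty$ elsewhere. Its Moreau envelope $R_0^\varepsilon$ has a $(1/\varepsilon)$-Lipschitz gradient that vanishes at $0$. Convolve it with a mollifier of radius $\varepsilon^2$, and subtract a linear function so that the gradient again vanishes at $0$. These steps change the gradient by at most $2\varepsilon$. Add $\mu\|\beta\|^2/2$ to obtain $R$.

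Mollify $\ell(y,\cdot)$ at radius $\varepsilon$. For small $\varepsilon$, A5 and A6 continue to hold with constants independent of $\varepsilon$.

Choose $v\in\partial R_0(\hat\beta)$ with $\sum_j\dot\ell_j(\hat\beta)x_j+\mu\hat\beta+v=0$. Then $\nabla R_0^\varepsilon(\hat\beta+\varepsilon v)=v$, so the gradient of the smoothed objective at $\hat\beta+\varepsilon v$ tends to zero. By strong convexity, the smoothed minimizer tends to $\hat\beta$. The same holds for $\hat\beta_{/1}$, and Fatou's lemma transfers the bounds. Finally, $g$ is a uniform limit of smooth 1-Lipschitz functions. ∎

### C.2 Proof of Lemma 2

*Moments.* The gradient of the tilted objective at $0$ is $X^\top\psi^0$, where $\psi^0=(t,\dot\ell(y_2,0),\dots,\dot\ell(y_n,0))^\top$. Thus $\mu\|\beta\|\le\|X\|\|\psi^0\|\prec\sqrt n$.

For $j\ge2$, the same bound holds for the tilted fit $\beta^{(j)}$ without observation $j$. That fit is independent of $x_j$, so $x_j^\top\beta^{(j)}\prec1$. Lemma 6 and A5 give $x_j^\top\beta\prec1$, and hence $\psi_j\prec1$ and $D_{jj}\prec1$. In the same way, $|\tau|\le|\dot\ell_1(\hat\beta_{/1})|$ has bounded moments.

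*Lower bound on $\|\bar\psi\|$.* By A5, A6 and the Paley–Zygmund and Markov inequalities, the event $\{|y_j|\le C,\ |\dot\ell(y_j,0)|\ge c\}$ has probability at least $c$. On this event, the bound on $\ddot\ell$ forces $|\psi_j|+|x_j^\top\beta|\ge c'$. These events are independent, so
$$\|\psi\|+\|X\beta\|\ge c\sqrt n$$
with probability at least $1-e^{-cn}$.

By (1) and $\nabla R(0)=0$, we have $\|X\beta\|\le\|X\|^2\|\psi\|/\mu$. Together with (4), this gives a constant $c_*$ such that $\|\psi\|^2>2c_*n$ with probability at least $1-Ce^{-cn}$.

If $t^2\le c_*n$, that event implies $\|\bar\psi\|^2>c_*n$. If $t^2>c_*n$, every indicator is at most $|t|/\sqrt{c_*n}$. In both cases $1\{\|\bar\psi\|^2\le c_*n\}\prec n^{-1/2}$.

*The remaining conditions.* On $\{\|\bar\psi\|^2>c_*n\}$,
$$\|a-e_1\|=\frac{|t|}{\|\bar\psi\|}\prec n^{-1/2},\qquad\delta^2=\frac{t^2\,\psi^\top D\psi}{\|\bar\psi\|^4}\prec n^{-1},$$
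and $1\{\delta\ge1\}\le\delta$.

Finally, fix observations $2,\dots,n$. If $b=0$, then (1) places $-tx_1$ on the image of the line $\mathbb R\theta$ under the smooth map $\nabla(\sum_{j\ge2}\ell_j+R)$. This image is a null set and $t\ne0$, so $b\ne0$ almost surely. ∎

### C.3 A divergence formula

Condition on the responses and on $X\theta$. The responses depend on $X$ only through $X\theta$. Hence $X$ has conditional density proportional to $e^{-\sum_jU(x_j)}$ on the affine space $\mathcal X$ of matrices with the given value of $X\theta$. All derivatives and divergences below are taken in $\mathcal X$.

Let $\tilde D=D-DXMX^\top D$. Then $0\preceq\tilde D\preceq D$ and $\tilde De_1=0$. For $\xi\in\mathbb R^n$ and $v\perp\theta$, differentiating (1) in the direction $\xi v^\top$ gives
$$\begin{aligned}\partial_{\xi v^\top}\beta&=-(\xi^\top\psi)Mv-(v^\top b)MX^\top D\xi,\\ \partial_{\xi v^\top}\psi&=-(\xi^\top\psi)DXMv+(v^\top b)\tilde D\xi .\end{aligned} \tag{5}$$
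Such identities appear, for example, in Bellec and Shen (2022).

Now let $\xi=\xi(\psi)$ and $v=v(\beta)$ be smooth functions with Jacobians $J_\xi$ and $J_v$. Suppose that $\xi^\top\psi\equiv0$ and $v^\top\theta\equiv0$. For an orthonormal basis $(o_k)$ of $\theta^\perp$, the product rule gives
$$\operatorname{div}(\xi v^\top)=\sum_je_j^\top J_\xi\,\partial_{e_jv^\top}\psi+\sum_ko_k^\top J_v\,\partial_{\xi o_k^\top}\beta .$$
By (5), the first sum is $-\psi^\top J_\xi DXMv+(v^\top b)\operatorname{tr}(J_\xi\tilde D)$, and the second is $-b^\top J_vMX^\top D\xi$. Differentiating $\xi^\top\psi\equiv0$ gives $\psi^\top J_\xi=-\xi^\top$. Therefore
$$\operatorname{div}(\xi v^\top)=(v-J_v^\top b)^\top MX^\top D\xi+(v^\top b)\operatorname{tr}(J_\xi\tilde D). \tag{6}$$
No third derivative of $R$ or $\ell$ appears.

### C.4 Proof of Lemma 3

*(a)* For $v\in E$, the matrices $D$ and $\nabla^2R(\beta)$ are constant in the direction $av^\top$. Hence
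$$\partial_{av^\top}H=va^\top DX+X^\top Dav^\top .$$
Since $MX^\top DXM\preceq M\preceq I/\mu$, we have $\|MX^\top Da\|\le\delta/\sqrt\mu$. It follows that
$$\|\partial_{av^\top}M\|\le2\mu^{-3/2}\delta\|v\|,\qquad \partial_{av^\top}\log\det H=2v^\top MX^\top Da. \tag{7}$$
These relations hold at every $X^x$, with the same $\delta$. This proves (a). It also shows that $L(x)=\log\det H(X^x)$ is $(2/\sqrt\mu)$-Lipschitz, because $\delta<1$ on $\Omega$.

*(b)* Regard $\Omega$ as an open subset of $\mathcal X$. For $w\in\mathbb R^p$, let $\Phi_w(X)=X+a(Pw)^\top$. These maps preserve $a$, $P$ and $\Omega$. Thus $\sigma\mapsto\Phi_{\sigma w}$ is the complete flow of the smooth vector field $W=a(Pw)^\top$ on $\Omega$.

Apply (6) with $\xi=a=e_1-\psi_1\bar\psi/\|\bar\psi\|^2$ and $v=Pw$. Here $v^\top b\equiv0$, so $J_v^\top b=-v$. Comparing with (7),
$$\operatorname{div}W=2v^\top MX^\top Da=\partial_W\log\det H .$$
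Hence $W/\det H$ has zero divergence. By Liouville's theorem, every $\Phi_w$ preserves the measure $d\omega=dX/\det H$ on $\Omega$.

For $F\ge0$ on $\Omega$, define
$$\bar F(X)=\int_{x_1+E}F(X^x)\,dx=\int_{\mathbb R^p}F(\Phi_wX)\,\frac{e^{-\|(I-P)w\|^2/2}}{2\pi}\,dw .$$
The equality holds because $E^\perp$ has dimension two. The weight is even in $w$ and is unchanged by the flows. Invariance of $\omega$ and Tonelli's theorem therefore give
$$\int F_1\bar F_2\,d\omega=\int\bar F_1F_2\,d\omega\qquad(F_1,F_2\ge0).$$

Let $\rho\propto e^{-\sum_jU(x_j)}\det H$ be the conditional density of $X$ with respect to $\omega$. The function $\bar\rho$ is positive, finite and invariant under the flows. Taking $F_1=Y^m\rho/\bar\rho$ and $F_2=\rho$, and then removing the conditioning, we get
$$\mathbb E[1_\Omega Y^m]=\mathbb E\left[1_\Omega\,\frac{\int Y(X^x)^me^{L(x)}\,\nu_X(dx)}{\int e^{L(x)}\,\nu_X(dx)}\right].$$
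By the Jensen and Cauchy–Schwarz inequalities, the ratio is at most
$$\Big(\int Y(X^x)^{2m}\nu_X(dx)\Big)^{1/2}\Big(\mathbb E_{\nu_X}e^{2(L-\mathbb E_{\nu_X}L)}\Big)^{1/2}.$$
The last factor is bounded by Lemma 5(a). ∎

### C.5 Proof of Lemma 4

On $\Omega$, let $f=b/\|b\|$ and $u=(I-P)x_1$. Let $\nu^0_u$ and $\Gamma$ be given by Lemma 7 for the realized pair $(\theta,f)$. Both $\nu^0_u$ and $\nu_X$ live on $x_1+E$. We show that they are close and that $u$ is small.

*Step 1: the two measures are close.* Up to a constant,
$$\log\frac{d\nu_u^0}{d\nu_X}(x)=\sum_{j\ge2}U\big(x_j+a_j(x-x_1)\big).$$
By A3, its gradient has norm at most
$$p\,\|G\|\,\|a-e_1\|+(p/c_X)\,\|a-e_1\|^2\,\|x-x_1\|.$$
Lemmas 5(a) and 7 bound the $L^2(\nu^0_u)$ norm of $\|x-x_1\|$ by $C(1+\|x_1\|)$. Lemmas 5(b) and 2 then give
$$1_\Omega\,\mathcal W_2(\nu_u^0,\nu_X)\prec n^{-1/2}. \tag{8}$$

*Step 2: the derivative of $U$ along $f$.* We show that
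$$1_\Omega\,f^\top\nabla U(x_1)/p\prec n^{-1/2}. \tag{9}$$
For $\varepsilon>0$, define the following smooth functions on all of $\mathcal X$:
$$\xi=\frac{\|\psi\|^2e_1-\psi_1\psi}n=\frac{\|\bar\psi\|^2e_1-t\bar\psi}n,\qquad v=\frac b{\sqrt{\|b\|^2+\varepsilon}},\qquad T=\xi^\top Gv .$$
They satisfy $\xi^\top\psi\equiv0$, $\|v\|\le1$ and $\|b\|\|J_v\|\le1$. Moreover
$$J_\xi=(2e_1\psi^\top-\psi e_1^\top-tI)/n .$$
Lemma 2 and $\tilde De_1=0$ yield
$$\|\xi\|\prec1,\qquad\|J_\xi\|\prec n^{-1/2},\qquad\|D\xi\|=\frac{|t|\,\|D\psi\|}n\prec n^{-1/2},$$
$$|\operatorname{tr}(J_\xi\tilde D)|\le\frac{|t|\operatorname{tr}D}n\prec1,\qquad \|\tilde D\xi\|\le\Big(\sum_jD_{jj}^2\Big)^{1/2}\frac{|t|\,\|\psi\|}n\prec1 .$$
Since $\|b\|\prec\sqrt n$, formula (6) gives $\operatorname{div}(\xi v^\top)\prec\sqrt n$.

Write $\partial$ for the derivative in the direction $\xi v^\top$. By (5),
$$\|\partial\xi\|=|v^\top b|\,\|J_\xi\tilde D\xi\|\prec1,\qquad\|\partial v\|=|v^\top b|\,\|J_vMX^\top D\xi\|\prec n^{-1/2}.$$
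By A3,
$$0\le\xi^\top(\partial G)v=\frac1p\sum_j\xi_j^2\,v^\top\nabla^2U(x_j)v\le\frac{\|\xi\|^2}{c_X}.$$
Thus $\partial T\prec1$. All these bounds are uniform in $\varepsilon$.

For an integer $k\ge1$, let $W=T^{2k-1}\xi v^\top$. Integration by parts on $\mathcal X$ gives $p\,\mathbb E\operatorname{tr}(G^\top W)=\mathbb E\operatorname{div}W$. A smooth cutoff justifies this, because $W$, $\operatorname{div}W$ and $\operatorname{tr}(G^\top W)$ are integrable by the bounds above. The identity reads
$$p\,\mathbb ET^{2k}=\mathbb E\big[T^{2k-1}\operatorname{div}(\xi v^\top)\big]+(2k-1)\,\mathbb E\big[T^{2k-2}\,\partial T\big].$$
By Hölder's inequality,
$$\|T\|_{L^{2k}}^2\le C(1+|t|)^C\big(n^{-1/2}\|T\|_{L^{2k}}+n^{-1}\big),$$
so $T\prec n^{-1/2}$. Now
$$T=\frac{\|\bar\psi\|^2}n\cdot\frac{v^\top\nabla U(x_1)}p-\frac tn\,\bar\psi^\top Gv .$$
The last term is $\prec n^{-1/2}$, and $\|\bar\psi\|^2/n>c_*$ on $\Omega$. Letting $\varepsilon\to0$ and using Fatou's lemma proves (9).

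*Step 3: conclusion.* Let $Y=|f^\top\nabla U(x_1)/p-\Gamma(u)|$. The vectors $f$ and $u$ are the same for $X^x$ as for $X$. Therefore, by Lemma 5(a),
$$\|Y(X^x)\|_{L^{2m}(\nu_X)}\le C\big(p^{-1/2}+\mathcal W_2(\nu_u^0,\nu_X)\big).$$
Lemma 3(b) and (8) give $1_\Omega Y\prec n^{-1/2}$. With (9), this yields $1_\Omega\Gamma(u)\prec n^{-1/2}$.

Since $\theta$ is deterministic, $\theta^\top u=\theta^\top x_1\prec n^{-1/2}$. Lemma 7 now gives $1_\Omega\|u\|\prec n^{-1/2}$, and then $1_\Omega\|\mathbb E_{\nu^0_u}x\|\prec n^{-1/2}$. By (8), the same bound holds for $\bar x$. ∎

### C.6 Proof of Theorem 2.2

*(a)* By A5, the mean value theorem and Lemma 5(a), for fixed $\beta,\beta'$,
$$\|\phi_0(\beta)-\phi_0(\beta')\|_{L^2}\le\frac C{\sqrt p}\Big(1+\frac{\|\beta\|+\|\beta'\|}{\sqrt p}\Big)^s\|\beta-\beta'\|. \tag{10}$$
For an integer $J\ge1$, let $g_J$ be $\mathrm{Err}$ composed with the projection onto the ball of radius $J\sqrt p$. By (10), $g_J$ is $(CJ^s/\sqrt p)$-Lipschitz.

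Put $Q=\max(\|\hat\beta\|,\|\hat\beta_{/i}\|)/\sqrt p$. The origin minimizes the constrained penalty, so $Q$ has bounded moments by the first argument in Section C.2. Also
$$|\mathrm{Err}(\hat\beta)-\mathrm{Err}(\hat\beta_{/i})|\le\sum_{J\ge1}1\{Q\ge J-1\}\,|g_J(\hat\beta)-g_J(\hat\beta_{/i})|.$$
By Theorem 2.1(a), the $L^m$ norm of the right side is at most
$$\frac Cn\sum_{J\ge1}J^s\,\mathbb P(Q\ge J-1)^{\frac1{2m}}\le\frac Cn .$$
The remaining claims follow because $\mathbb E\,\mathrm{LO}-\mathbb E\,\mathrm{OO}=\mathbb EV_2$.

*(b)* We follow the reduction to stability in Zou, Rahnama Rad and Maleki (2026, Theorem 2.1). Part (a) applies to every subsample of size at least $n/2$, with $2\gamma$ in place of $\gamma$. Deleting the $n/K$ points of a fold one at a time gives the bias bound $C/K$. The Efron–Stein inequality gives $\operatorname{var}\mathrm{OO}\le C/n$ and $\operatorname{var}\mathrm{Err}(\hat\beta_{/I})\le C/n$ for each fold $I$.

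It remains to bound the second moment of $n^{-1}\sum_iZ_i$, where
$$Z_i=\phi_i(\hat\beta_{/I(i)})-\mathrm{Err}(\hat\beta_{/I(i)}).$$
Each $Z_i$ has bounded second moment and is centered given the other observations. Distinct terms in the same fold are uncorrelated.

For $i,j$ in different folds, let $Z_i^j$ be $Z_i$ with observation $j$ also removed from training. Conditional centering gives the identity
$$\mathbb EZ_iZ_j=\mathbb E(Z_i-Z_i^j)(Z_j-Z_j^i),$$
which goes back to Kumar et al. (2013). By (10) and Lemma 6, each factor has $L^2$ norm at most $Cn^{-1/2}$. Thus $\mathbb E(n^{-1}\sum_iZ_i)^2\le C/n$, and hence $\operatorname{var}\mathrm{CV}_K\le C/n$. ∎

### C.7 Proof of Theorem 2.3

We construct a penalty that detects the parity of the sample size. Let $\kappa=c_1/\sqrt{\log n}$ for a small absolute constant $c_1$, and put
$$\chi(v)=\kappa\Big(v-\frac{\sin^2(\pi\sqrt p\,v/2)}{\pi\sqrt p}\Big).$$
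Then $\chi(0)=0$ and $\kappa/2\le\chi'\le3\kappa/2$. Define $\lambda r(\beta)=\sum_k\varrho(\beta_k)$, where $\varrho(0)=0$ and $\varrho'=\chi^{-1}$. Since $\varrho''\ge2/(3\kappa)\ge\mu$ for large $n$, A4 holds.

*A candidate for the fit.* Let $\sigma_j=y_j/2$ and $\mathbf 1=(1,\dots,1)^\top$. For $d\in\{n-1,n\}$, put $S_d=\sum_{j\le d}\sigma_jx_j$ and $\tilde\beta_d=\chi(S_d)$, with $\chi$ applied coordinatewise. Every coordinate of $\sqrt p\,S_d$ is an integer with the parity of $d$. Hence, with $\epsilon=1/(\pi\sqrt p)$,
$$\tilde\beta_{n-1}=\kappa S_{n-1},\qquad\tilde\beta_n=\kappa(S_n-\epsilon\mathbf 1). \tag{11}$$

*The candidate is the fit with high probability.* For $|z|\le1$, the Huber loss has $\dot\ell(y_j,z)=-\sigma_j$. So $\tilde\beta_d$ satisfies the first-order condition for the first $d$ observations whenever $\max_{j\le d}|x_j^\top\tilde\beta_d|\le1$. By (11),
$$|x_j^\top\tilde\beta_d|\le\kappa\big(2+|x_j^\top(S_d-\sigma_jx_j)|\big).$$
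The vector $S_d-\sigma_jx_j$ is independent of $x_j$, and its norm is at most $\|X\|\sqrt n$. By the net argument behind (4), this is at most $C\sqrt p$ with probability at least $1-2e^{-n}$.

For small $c_1$, Hoeffding's inequality and a union bound show that the fit equals $\tilde\beta_d$ with probability at least $1-n^{-10}$. Both vectors always have norm at most $Cn$, since $|\dot\ell|\le1$ and $\|x_j\|=1$. Their risks are thus at most $Cn$, and their expected risks differ by $O(n^{-9})$.

*The risks.* Let $m_1=\mathbb E|x_0^\top\mathbf 1|$. The second and fourth moments of $x_0^\top\mathbf 1$ show that $m_1\in[3^{-1/2},1]$. By symmetry, $\mathbb E[\sigma_0x_0]=m_1\mathbf 1/p$. Therefore
$$\mathrm{Err}(\beta)=4-\frac{4m_1\mathbf 1^\top\beta}p+\frac{\|\beta\|^2}p,\qquad\mathbb E\,\mathbf 1^\top S_d=dm_1,\qquad\mathbb E\|S_d\|^2=d+\frac{d(d-1)m_1^2}p .$$
It follows that $\mathbb E\,\mathrm{Err}(\kappa S_n)-\mathbb E\,\mathrm{Err}(\kappa S_{n-1})=O(\kappa/n)$. For $\kappa\le1$, the shift in (11) contributes
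$$\mathbb E\,\mathrm{Err}(\tilde\beta_n)-\mathbb E\,\mathrm{Err}(\kappa S_n)=4m_1\kappa\epsilon-2m_1\kappa^2\epsilon+\kappa^2\epsilon^2\ge2m_1\kappa\epsilon .$$
Since $\mathbb E\,\mathrm{LO}$ is the expected risk of a fit to $n-1$ observations, for large $n$ we conclude that
$$\mathbb E\,\mathrm{OO}-\mathbb E\,\mathrm{LO}\ge2m_1\kappa\epsilon-\frac{C\kappa}n-\frac C{n^9}\ge\frac c{\sqrt{n\log n}} .\qquad∎$$
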